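\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Fair and Nearly Shortest: Exact Shapley Values for a Routing
Approximation Scheme on Road Networks of Bounded Detour}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Shapley Values for a Routing Approximation Scheme}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Passengers who share a vehicle from a common origin want a short route and a
fair division of its cost. If the drop-off order is fixed in advance, the
Shapley value can be computed in polynomial time, but the routes may be far from
optimal. With optimal routes the computation is NP-hard. Levinger, Hazon and
Azaria asked what happens when the routes come from an approximation algorithm.

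We show that an arbitrarily small loss in route length is enough to make the
Shapley value exactly computable. Assume that the locations lie in the plane and
that road distances are within a constant factor of straight-line distances. For
every $\eps>0$ we give a randomized routing rule whose expected length is at
most $1+\eps$ times the optimum for every coalition. The Shapley value of this
expected length can be computed exactly, by a deterministic algorithm, in
polynomial time with an exponent that does not depend on $\eps$. This holds for
one-way rides and for round trips.

The resulting game is not guaranteed to be monotone. For polynomially bounded
integer data we also give a monotone rule, whose non-negative payments can be
computed exactly in quasi-polynomial time.
\end{abstract}

\section{Introduction}

A shuttle that leaves an airport with several passengers has to choose a route
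and divide its cost. The standard notion of a fair division is the Shapley
value~\cite{shapley}. It depends on the cost of serving every subset of the
passengers, and thus on the whole \emph{routing rule} of the operator, not only
on the route that is driven.

Levinger, Hazon and Azaria~\cite{lha} studied two such rules. In the prioritized
problem every subset is served in one fixed order, and they computed the Shapley
value in polynomial time. In the non-prioritized problem subsets are served
along shortest routes, and they showed that the computation is NP-hard. They
closed by asking for the complexity of the Shapley value when the costs are
given by an approximation algorithm or heuristic for the traveling salesman
problem (TSP).

There are reasons to expect a conflict between short routes and computable
payments. A fixed order cannot stay within a constant factor of the optimum,
even in the Euclidean plane~\cite{hkl,kravaris}. It is also not enough that the
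cost of each subset is easy to evaluate, since the Shapley value of minimum
spanning tree games is \#P-hard~\cite{ando}. In a nearly shortest route, one
additional passenger may change the order of passengers who travel to a distant
part of the city, and the Shapley value sums these effects over exponentially
many subsets.

In this paper we show that the conflict can be avoided. We consider locations in
the plane whose road distances are within a factor $\tau$ of their straight-line
distances. The road network need not be a planar graph. Under this assumption,
for both one-way rides and round trips, our contributions are the following.
\begin{enumerate}
\item For every $\eps>0$ we give a routing rule with $O((\tau n/\eps)^2)$ random
seeds, where $n$ is the number of passengers. For \emph{every} subset of
passengers, its length averaged over the seeds is at most $1+\eps$ times the
optimum (Theorem~\ref{thm:ratio}). The Shapley value of this average, and that
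of each single seed, is computed exactly and deterministically in time
$f(\eps,\tau)N^{O(1)}$, where $N$ is the input size (Theorem~\ref{thm:exact}).
\item As a consequence, we obtain a deterministic approximation scheme for the
expected length of an optimal route when the passengers show up independently
(Corollary~\ref{cor:stoch}).
\item For polynomially bounded integer data we give a rule with the same
approximation ratio whose cost is monotone, so that no payment is negative. Its
Shapley value is computed exactly in quasi-polynomial time
(Theorem~\ref{thm:mono}).
\end{enumerate}

As in the question of~\cite{lha}, we divide the costs that the routing rule
incurs. We do not claim that the payments are close to the Shapley value of the
game with optimal routes. Some restriction on the distances is necessary unless
$P=NP$: trying all seeds gives an approximation scheme for the TSP, which is
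APX-hard in general metrics~\cite{py}.

\section{Related Work}

Traveling salesman games and routing games were studied by Potters et
al.~\cite{potters}. Aziz et al.~\cite{aziz} proved that the Shapley value of the
former is NP-hard to approximate for unrestricted distances. They also evaluated
several proxies, one of which applies sampling~\cite{castro} to the length of
Christofides' tour. Further proxies appear in~\cite{popescu,lha}. Polynomial
exact algorithms are known for fixed orders~\cite{lha} and for geometric
measures such as the perimeter of the convex hull~\cite{cabello}. For spanning
trees, Jimbo and Matsui~\cite{jimbo} give a randomized approximation scheme for
the saving game. We know of no earlier routing rule with a constant
approximation ratio in the plane whose Shapley value was shown to be exactly
computable in polynomial time.

By Owen's formula~\cite{owen}, the Shapley value reduces to the expected cost of
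a random subset. For a fixed order this expectation was computed by
Jaillet~\cite{jaillet}. The closest work to ours is that of Kamousi, Chan and
Suri~\cite{kcs}. They showed that the expected length of the Euclidean minimum
spanning tree of a random subset is \#P-hard, and approximated it
deterministically in the plane using shifted quadtrees and dynamic programming.
A spanning tree, however, determines the length of a route only up to a factor
of two. Counting coalitions by their state in a dynamic program is also a known
way to compute Shapley values; see~\cite{zanden}.

Our rule uses the shifted quadtree and the dynamic program over boundary points
of Arora~\cite{arora}. His tables have polylogarithmically many entries, which
gives only a quasi-polynomial bound on the number of different tables. Later
schemes have smaller tables, but select the boundary points using a
spanner~\cite{rao,knw} or an approximate tour~\cite{mz} of the entire input. The
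table of a cell then depends on passengers outside it, and the tables of
disjoint cells are no longer independent. Our main new step is to select very
few boundary points \emph{from inside the cell alone}, and to prove that they
suffice (Lemmas~\ref{lem:strips} and~\ref{lem:ports}). Lemma~\ref{lem:thin}
adapts the charging argument of sparsity-sensitive patching~\cite{knw} and the
net-respecting tours of~\cite{bgk}.

\section{Preliminaries}

The passengers are $U=\{1,\dots,n\}$. The origin $d_0$ and the destinations
$d_1,\dots,d_n$ are rational points in the plane, which we call
\emph{locations}. The road distances $\delta(d_i,d_j)$ are given rational
numbers that are symmetric and satisfy the triangle inequality. We write
$\|\cdot\|$ for the maximum norm, and assume throughout that the instance has
\emph{detour factor} $\tau$, a positive integer:
\[
\|d_i-d_j\|\le\delta(d_i,d_j)\le\tau\|d_i-d_j\|\qquad\text{for all }i,j.
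\]
For example, Manhattan distances have detour factor $2$, and so do Euclidean
distances rounded up to a sufficiently fine precision.

Every route ends at $d_{n+1}$. For a one-way ride this is a dummy with
$\delta(\cdot,d_{n+1})=0$, and for a round trip $d_{n+1}=d_0$. The length of a
drop-off order $(i_1,\dots,i_s)$ is
$\delta(d_0,d_{i_1})+\delta(d_{i_1},d_{i_2})+\dots+\delta(d_{i_s},d_{n+1})$. Let
$\opt(S)$ be the least length of an order of $S\subseteq U$.

The Shapley value of a cost function $c$ with $c(\emptyset)=0$ is
\[
\phi_i(c)=\sum_{S\subseteq U\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}
\big(c(S\cup\{i\})-c(S)\big).
\]
For $x\in[0,1]^n$ let $F_c(x)=\E[c(S)]$, where $S$ contains each $j$
independently with probability $x_j$. Owen's formula~\cite{owen} states that
\begin{equation}\label{eq:owen}
\phi_i(c)=\int_0^1\big(F_c(t,\dots,1,\dots,t)-F_c(t,\dots,0,\dots,t)\big)\,dt,
\end{equation}
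where the $1$ and the $0$ are in position $i$.

Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write
$f(\eps,\tau)$ for any quantity that depends only on $\tau$ and on
$\eps\in(0,1]$.

\section{The Near-optimal Ride-sharing Problem}\label{sec:rule}

In this section we define the routing rule and compute its Shapley value. The
rule works on a quadtree. Each cell reports a short summary of its own
passengers to its parent, and all routing decisions are made from these
summaries.

\subsection{Notation}

Let $W=2^h$ be the least power of two with $W\ge 512\tau n/\eps$. A \emph{seed}
is a vector $\sigma\in\{0,\dots,W/2-1\}^2$. We use the parameters
\begin{gather*}
k=\Theta(\tau/\eps),\qquad k_0=10k^4,\qquad K=5k_0^2,\qquad
\gamma=\tau k_0^2/\eps,\\
1/\eta=\Theta(\gamma h^2),\qquad \kappa=\Theta(\gamma\log(\gamma h)).
\end{gather*}
Here $k$, $1/\eta$ and $\kappa$ are powers of two, and their hidden constants
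are chosen sufficiently large, in this order. For fixed $\eps$ and $\tau$, the
number $K$ is a constant and $\kappa$ grows like $\log\log n$.

Number the passengers by non-decreasing $\|d_i-d_0\|$. Given $S\neq\emptyset$,
let $m=\max S$. If $d_m=d_0$ then all orders have length $0$, and the rule uses
the order of the indices. Otherwise, discard the passengers after $m$, and scale
the coordinates and $\delta$ by a common factor so that $\|d_m-d_0\|=W/8$.
Translate so that $d_0=(W/4,W/4)+\sigma$. All remaining locations are now in
$[0,W)^2$, and
\begin{equation}\label{eq:scale}
\opt(S)\ge W/8\ge 64\tau n/\eps .
\end{equation}
This normalization depends only on $m$ and $\sigma$.

A \emph{dyadic interval} is an interval $[a\ell,(a+1)\ell)\subseteq[0,W)$ with
$a$ an integer and $\ell\in\{1,2,4,\dots,W\}$. A \emph{cell} $Q$ is a product of
two dyadic intervals of the same length $\ell(Q)$. The cells form a tree with
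\emph{root} $[0,W)^2$, in which each cell of side $\ell>1$ has four children.
Cells of side $1$ are \emph{pixels}. A cell is \emph{occupied} if it contains
$d_0$ or the destination of a member of $S$. The \emph{landmark} of a cell that
contains a location is its location of least index, whether or not that
passenger is in $S$. A pixel stands for its landmark inside
$\delta(\cdot,\cdot)$, and for its center inside $\|\cdot\|$. Any two locations
in $Q$ are at road distance at most $\tau\ell(Q)$, and
$\delta(p,q)\le2\tau\|p-q\|$ for occupied pixels $p,q$.

\subsection{The Routing Rule}

\paragraph{Gateways.}
The \emph{grains} of a cell $C$ are its subcells of side
$\max\{\eta\ell(C),1\}$. For every occupied cell $C$ and each of the four axis
directions $u$ we define an occupied pixel $g_u(C)$, called a \emph{gateway}. A
pixel is its own gateway. For a larger cell, consider $g_u(C')$ for the occupied
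children $C'$, and choose the one whose grain of $C$ lies furthest in direction
$u$. Ties are broken by a fixed order of the children.

\begin{observation}\label{obs:gate}
(a) If $g_u(C)$ lies in a subcell $C'$ of $C$, then $g_u(C')=g_u(C)$.
(b) No occupied grain of $C$ lies further in direction $u$ than the grain that
contains $g_u(C)$.
(c) That grain is determined by which children $C'$ are occupied and which grain
of each contains $g_u(C')$.
\end{observation}
\begin{proof}
The gateway of a cell is the gateway of the child that contains it, which gives
(a). Every grain of a child is contained in a grain of $C$, and passing to these
larger grains does not reverse the order in direction $u$. This gives (c), and
also (b) by induction. \qed
\end{proof}

\paragraph{Ports.}
The \emph{blocks} of a cell $Q$ are its subcells of side
$\max\{\ell(Q)/\kappa,1\}$. The \emph{sketch} of $Q$ records which blocks are
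occupied and, for every occupied block $B$ and direction $u$, the grain of $B$
that contains $g_u(B)$. The landmarks of the recorded grains are the
\emph{ports} of $Q$. There are at most $4\kappa^2$ of them. The only port of an
occupied pixel is its landmark.

\paragraph{Plans.}
An \emph{interface} of an occupied non-root cell is a list of between $1$ and
$K$ ordered pairs of its ports, with repetitions allowed. A pair represents the
entry and the exit of one visit to the cell. The root has a single interface,
consisting of the pair $(d_0,d_{n+1})$.

Let $Q$ be an occupied cell that is not a pixel. A \emph{wiring} for an
interface of $Q$ chooses an interface for each occupied child. It then arranges
all the pairs of these interfaces into sequences, one sequence for each pair of
$Q$. A pair $(a,b)$ of $Q$ with the sequence $(a_1,b_1),\dots,(a_s,b_s)$ is
charged
\[
\delta(a,a_1)+\delta(b_1,a_2)+\dots+\delta(b_s,b).
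\]
The sequence may be empty, in which case the charge is $\delta(a,b)$. The
\emph{price} of the wiring is the sum of the charges. It has at most $5K$ terms,
so it is at most $5K\tau\ell(Q)$.

A \emph{plan} is a consistent choice of interfaces and wirings for all occupied
cells, and its price is the sum of the prices of its wirings. Start from the
pair of the root and recursively expand every pair $(a,b)$ into $a$, its
sequence, and $b$. The result is the \emph{walk} of the plan. It visits the
landmark of every occupied pixel, and its length is the price.

A plan also defines a drop-off order. The first pair of a pixel carries the
members of $S$ in that pixel, listed by index, and its other pairs carry empty
lists. A pair of a larger cell carries the concatenation of the lists of its
sequence. The list at the root is an order of $S$. It is obtained from the walk
by inserting one detour of length at most $2\tau$ per passenger and taking
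shortcuts. Hence
\begin{equation}\label{eq:order}
\text{length of the order}\le\text{price of the plan}+2\tau n.
\end{equation}

\paragraph{Choosing a plan.}
Going up the tree, we compute for every occupied cell a table $\theta_Q$ indexed
by its interfaces. For a pixel, $\theta_Q=0$. Otherwise, let $V_Q(I)$ be the
minimum, over the wirings for $I$, of the price of the wiring plus the table
entries of the interfaces it chooses for the children. Put $\mu_Q=\min_I V_Q(I)$
and
\[
\theta_Q(I)=\eta\ell(Q)\left\lfloor\frac{V_Q(I)-\mu_Q}{\eta\ell(Q)}\right\rfloor .
\]
Then, going down from the root, each cell takes the lexicographically first
minimizing wiring for the interface it was given. The rule outputs the order of
this plan. We denote its length, in the original units, by $c_\sigma(S)$, and
set $c_\sigma(\emptyset)=0$. The cost function of the \emph{near-optimal
ride-sharing problem} is
\[
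c(S)=\E_\sigma[c_\sigma(S)],
\]
where the seed is uniformly distributed.

\subsection{Exact Computation of the Shapley Value}

The \emph{summary} of an occupied cell is its sketch together with its table. An
unoccupied cell has a special summary that says so.

\begin{lemma}\label{lem:summary}
Fix $m$ and $\sigma$. The summaries of the children of $Q$ determine the summary
of $Q$, and the wiring that $Q$ takes for each interface. The possible
summaries, interfaces and wirings of a cell can be drawn from explicit lists of
size at most $f(\eps,\tau)\,n$.
\end{lemma}
\begin{proof}
A block of $Q$ is either a pixel, and then it is also a block of a child of $Q$,
or its four children are such blocks. By Observation~\ref{obs:gate}(c), the
sketches of the children determine the sketch of $Q$. Landmarks do not depend on
$S$, so a sketch determines the ports. The first claim now follows from the
definition of $V_Q$.

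Every table has minimum $0$, and any choice of interfaces for the children can
be wired to any interface of $Q$. Therefore $0\le V_Q\le5K\tau\ell(Q)$, and each
table entry has at most $5K\tau/\eta+1$ possible values. There are at most
$(\eta^{-2}+1)^{4\kappa^2}$ sketches. Given the sketches, a cell has at most
$K(4\kappa^2)^{2K}$ interfaces, and given the interfaces it has at most $(5K)!$
wirings. The binary logarithm of each of the three totals is thus at most
$(2+\log h)^{a}$, where $a$ depends only on $\eps$ and $\tau$. This is at most
$h+f(\eps,\tau)$, and $2^h=O(\tau n/\eps)$. \qed
\end{proof}

Since there are few summaries, we can run the rule on all subsets at once.

\begin{lemma}\label{lem:expect}
For every seed $\sigma$ and rational $x\in[0,1]^n$, the value $F_{c_\sigma}(x)$
can be computed exactly in time $f(\eps,\tau)N^{O(1)}$, where $N$ is the size of
the instance and of $x$.
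\end{lemma}
\begin{proof}
We condition on $\max S=m$, which has probability $x_m\prod_{j>m}(1-x_j)$. The
passengers before $m$ remain independent. We may assume $d_m\ne d_0$. The
quadtree is now fixed, and at most $(n+1)(h+1)$ of its cells contain a location.
Extend the output order by placing $0$ first and $n+1$ last. By linearity of
expectation it suffices to find, for each $i$ and $j$, the probability that $j$
directly follows $i$.

Fix $i$ and $j$. The \emph{type} of a list records whether it is empty, whether
it begins with $j$, whether it ends with $i$, and whether $j$ directly follows
$i$ in it. There are at most nine types, and the type of a concatenation is
determined by the types of its parts.

The summary of a cell $Q$, and the lists that it produces when it is given an
interface $I$, depend only on $I$ and on the members of $S$ in $Q$. For a
summary $\omega$, an interface $I$ on the ports of $\omega$, and a vector $t$ of
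types, define
\[
\pi_Q(\omega,I,t)=\Pr[\,Q\text{ has summary }\omega\text{, and its lists under }
I\text{ have types }t\,].
\]
Here $I$ is a parameter, not a random event. For the unoccupied summary, $I$ and
$t$ are empty.

For a pixel we obtain these numbers by scanning its passengers in order and
maintaining the distribution of the type. For a larger cell we enumerate the
summaries $\omega_1,\dots,\omega_4$ of the children $Q_1,\dots,Q_4$, which
determine $\omega$. For each $I$ they also determine the wiring, and hence the
interfaces $I_1,\dots,I_4$. We then enumerate the type vectors $t_1,\dots,t_4$,
which determine $t$, and add $\prod_{s=1}^4\pi_{Q_s}(\omega_s,I_s,t_s)$ to
$\pi_Q(\omega,I,t)$. This is correct because the children contain disjoint sets
of passengers and, for a fixed $I$, the enumerated events are disjoint. The
distribution of the type at the root gives the required probability.

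By Lemma~\ref{lem:summary} the number of operations is $f(\eps,\tau)n^{O(1)}$.
The product of the denominators of $x_1,\dots,x_n$ is a common denominator of
all the probabilities, so they have polynomially many bits. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
On instances in the plane with detour factor $\tau$, the order chosen for any
subset and seed, the Shapley value of each $c_\sigma$, and the Shapley value of
$c$ can all be computed exactly by a deterministic algorithm in time
$f(\eps,\tau)N^{O(1)}$.
\end{theorem}
\begin{proof}
The bound for the order follows from Lemma~\ref{lem:summary}. The integrand in
\eqref{eq:owen} is a polynomial in $t$ of degree less than $n$. We evaluate it
for $c_\sigma$ at $t=1/n,\dots,n/n$ by Lemma~\ref{lem:expect}, interpolate, and
integrate. Finally, $\phi(c)$ is the average of $\phi(c_\sigma)$ over the
$W^2/4$ seeds. \qed
\end{proof}

\section{The Approximation Ratio of the Rule}

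It remains to show that the routes are nearly shortest. The difficulty is that
moving every entry and exit of a cell $Q$ by $\ell(Q)/\kappa$ could cost a
$1/\kappa$ fraction of the optimum on each of the $h$ levels, and $\kappa$ is
much smaller than $h$ for large $n$. The gateways avoid this loss. If a route
crosses a side of a block by a short edge, and has no other crossing nearby,
then the gateway is usually right next to that edge.

\subsection{Notation}

Fix $S$ with $d_m\ne d_0$. From now on only the seed is random. Since seeds are
integral, the grouping of the locations into pixels does not depend on the seed.
Let $P$ be the set of occupied pixels. An optimal order gives a walk $T$ through
$P$, which starts at the pixel $p_0$ of the origin. It ends at a pixel $p_*$,
namely that of the last passenger for a one-way ride, and $p_0$ for a round
trip. We drop the steps that stay in a pixel, and regard the others as distinct
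edges. Write $\|e\|=\|p-q\|$ for an edge $e=\{p,q\}$, let
$L=\sum_{e\in T}\|e\|$, and let $\delta(T)$ be the total road length. Then
\begin{equation}\label{eq:T}
\delta(T)\le\opt(S)+4\tau n,\qquad W/16\le L\le2\,\opt(S).
\end{equation}
Let $\Gamma$ be the polygonal curve that follows $T$ through the pixel centers.
For $0<y\le W$ it can be cut into at most $17L/y$ arcs of length at most $y$ in
the maximum norm. An arc of length at most $\ell$ meets at most four cells of
side $\ell$, so
\begin{equation}\label{eq:cells}
\sum_{Q\text{ occupied}}\ell(Q)=O(hL).
\end{equation}

A \emph{line} is a vertical or horizontal line with an integer coordinate. When
the seed changes, we let the lines move together with the locations. For a power
of two $\ell\le W/2$, a line is an \emph{$\ell$-line} if its coordinate is
divisible by $\ell$. There are no $\ell$-lines for larger $\ell$. We use two
facts repeatedly. First, a given line is an $\ell$-line with probability at most
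$1/\ell$. Second, this event depends only on the component of $\sigma$
perpendicular to the line, while the dyadic intervals along the line depend only
on the other component.

An edge \emph{leaves} a cell if exactly one of its endpoints is in the cell. An
edge $e$ crosses at most $2\|e\|$ lines, so
\begin{equation}\label{eq:leave}
\E[\text{number of cells of side $\ell$ that $e$ leaves}]
\le\min\{2,\,4\|e\|/\ell\}.
\end{equation}
The \emph{depth} of a pixel with respect to a line is $1$ if it is adjacent to
the line, $2$ if it is in the next row or column, and so on. Both endpoints of
an edge $e$ that crosses the line have depth at most $\|e\|$.

A \emph{route graph} is a multigraph $H$ on $P$ that has an Euler trail from
$p_0$ to $p_*$ visiting all of $P$. If an edge has three or more copies,
deleting two of them preserves connectivity and parities, and hence the
existence of such a trail. We call the exhaustive use of this operation
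\emph{reducing} the multigraph. Let $\partial Q$ be the set of pixels in $Q$
that are $p_0$, $p_*$, or an endpoint of an edge of $H$ that leaves $Q$. We
write $g$ for $g_u$ with $u$ pointing to the right.

\subsection{Routes with Few Boundary Pixels}

\begin{lemma}\label{lem:thin}
One can choose a route graph $H$ for every seed so that
$\E[\delta(H)]\le\delta(T)+O(\tau L/k)$ and every cell $Q$ satisfies:
\begin{enumerate}
\item[(a)] $|\partial Q|\le k_0$;
\item[(b)] for every $v\in\partial Q\setminus\{p_0,p_*,g(Q)\}$ there is an edge
$e$ of $T$ that leaves $Q$, whose endpoint $p$ in $Q$ has $\|v-p\|\le\|e\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For occupied pixels $p,q$ in a cell $C$, their \emph{link in $C$} is the
following walk. It visits $g(C')$ for the subcells $C'$ of $C$ that contain $p$,
in increasing size, and then descends to $q$ in the same way. Its road length is
at most $4\tau\ell(C)$. Each of its edges joins the gateway of a cell to the
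gateway of its parent. If such an edge leaves a cell $Q$, then $Q$ lies inside a
child of that parent, and by Observation~\ref{obs:gate}(a) the endpoint in $Q$
is $g(Q)$. So links contribute only $g(Q)$ to $\partial Q$.

For an edge $e$ of $T$ let $\lambda(e)$ be the side of the largest cell that it
leaves. Call $e$ \emph{short} if $\|e\|\le\lambda(e)/k$. The \emph{tiles} of a
short edge are the two cells of side $\lambda(e)/k$ that contain its endpoints.
They touch, possibly at a corner. Short edges with the same tiles form a
\emph{class}.

\smallskip\noindent\emph{Step 1: creating links.}
Take a line $\Lambda$ and one of its two sides. List the edges of $T$ that cross
$\Lambda$ as $e_1,e_2,\dots$ by non-decreasing norm, breaking ties by their
position in $T$. Let $v_i$ be the endpoint of $e_i$ on the chosen side. For
$i\ge2$, let $J_i$ be the shortest dyadic interval along $\Lambda$ that has
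length at least $\|e_i\|$ and contains the projections of $v_i$ and of some
$v_j$ with $j<i$. If $\Lambda$ is a $k|J_i|$-line, then $v_i$ and $v_j$ lie in
the cell that borders $\Lambda$ along $J_i$, as their depths are at most
$|J_i|$. In this case we create their link in that cell.

Conditioned on the component of $\sigma$ along $\Lambda$, the expected length
created for $e_i$ is at most $4\tau|J_i|/(k|J_i|)=4\tau/k$. There are at most
$4L$ choices of a line, a side and a crossing edge. The links thus have expected
total length at most $16\tau L/k$.

Now consider a class with tiles $B,B'$ of side $\lambda/k$. The tiles touch and
lie in different cells of side $\lambda$, so they border a common $\lambda$-line
$\Lambda$ from opposite sides. On the side of $B$, consider the indices $i$ with
$v_i\in B$ and $\|e_i\|\le\lambda/k$. They include all edges of the class. For
each such index except the first, the side of $B$ along $\Lambda$ is a candidate
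for $J_i$, and therefore contains $J_i$. So the link of $v_i$ is created, and it
leads to $v_j$ for a smaller such index $j$. By induction, the links connect all
endpoints of the class in $B$. The same holds for $B'$.

\smallskip\noindent\emph{Step 2: merging classes.}
In each class keep one edge of least road length. Reroute every other edge of
the class through the links and the kept edge, and reduce. Each edge of each
link is now used at most twice. A kept edge is used at most twice, and twice
only if its class had at least two members. We obtain a route graph of expected
length at most $\delta(T)+32\tau L/k$.

\smallskip\noindent\emph{Step 3: moving endpoints.}
Let $e=\{p,q\}$ be a surviving edge of $T$, short or not. Let $C_p$ and $C_q$ be
the cells containing $p$ and $q$ whose side is the largest power of two not
exceeding $\max\{\|e\|/k,1\}$. These cells are distinct. Put $p'=g(C_p)$ and
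$q'=g(C_q)$. Replace each copy of $e$ by the link from $p$ to $p'$ in $C_p$, the
edge $\{p',q'\}$, and the link from $q'$ to $q$ in $C_q$. Nothing changes if the
cells are pixels, and otherwise the length grows by at most $10\tau\|e\|/k$ per
copy. Discarding loops, we obtain $H$, with the claimed expected length.

\smallskip
Let $Q$ have side $\ell$, and let $v\in\partial Q\setminus\{p_0,p_*,g(Q)\}$.
Then $v=p'$ and $q'\notin Q$ for some surviving edge $e=\{p,q\}$. If
$Q\subseteq C_p$ we would have $v=g(Q)$. So $C_p\subsetneq Q$, and $C_q$ is
disjoint from $Q$. Thus $e$ leaves $Q$, and $\|v-p\|<\ell(C_p)\le\|e\|$. This
proves (b). For (a) there are two cases.
\begin{itemize}
\item If $\|e\|>\ell/k$, then $\ell(C_p)\ge\ell/k^2$. By
Observation~\ref{obs:gate}(a), $v=g(C)$ for a subcell $C$ of $Q$ of side
$\max\{\ell/k^2,1\}$. There are at most $k^4$ such subcells.
\item If $\|e\|\le\ell/k$, then $e$ is short, since $\lambda(e)\ge\ell$. So it
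is the kept edge of its class. The pixel $q$ lies in one of the at most eight
cells $Q'$ of side $\ell$ that touch $Q$, and $Q'$ determines $\lambda(e)$. Each
of $Q$ and $Q'$ meets at most $k^2$ cells of side $\lambda(e)/k$. This leaves at
most $8k^4$ classes.
\end{itemize}
Hence $|\partial Q|\le9k^4+3\le k_0$. \qed
\end{proof}

\subsection{The Ports Are Close to the Boundary Pixels}

A \emph{strip} is given by a line $\Lambda$, one of its sides, and a dyadic
interval $J$ along it. It consists of the pixels on that side that project into
$J$ and have depth at most $3\eta|J|$. Its \emph{spread} $w$ is the largest
distance between the projections of the centers of two of its occupied pixels,
or $0$ if it has none. The next lemma bounds the relative spreads on all scales
together, without losing a factor of $h$.

\begin{lemma}\label{lem:strips}
For every seed, the sum of $w/|J|$ over all strips is $O(L)$.
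\end{lemma}
\begin{proof}
Let $X_\Lambda=\Gamma\cap\Lambda$, so that $\sum_\Lambda|X_\Lambda|\le2L$. Fix a
length $r=|J|$. We may assume that $3\eta r\ge1$, since otherwise the strips
contain no pixels. Cut $\Gamma$ into at most $17L/(\sqrt\eta\,r)$ arcs of length
at most $\sqrt\eta\,r$.

Call a strip \emph{bad} if the center of one of its occupied pixels lies on an
arc that does not meet $\Lambda$. Such an arc lies entirely on one side of
$\Lambda$, and comes within $3\eta r$ of it. A given arc has this position for
$O(\eta r)$ lines, and its projection meets at most two intervals $J$ along
each. So there are $O(\sqrt\eta\,L)$ bad strips, and each has $w/r\le1$.

Consider any other strip that has an occupied pixel, and let $3J$ be the union
of $J$ and its two neighboring intervals of length $r$. Each occupied center in
the strip is within $\sqrt\eta\,r$ of a point of $X_\Lambda$. Therefore
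$X_\Lambda\cap3J\neq\emptyset$, and
\[
w\le\operatorname{diam}(X_\Lambda\cap3J)+2\sqrt\eta\,r .
\]
A point lies in $3J$ for at most three intervals $J$ of length $r$, so there are
$O(L)$ such strips. The bad strips and the terms $2\sqrt\eta\,r$ thus contribute
$O(\sqrt\eta\,L)$ for each $r$. As $\eta\le1/h^2$, their total over all $r$ is
$O(L)$.

Finally, $\operatorname{diam}(X_\Lambda\cap3J)$ is a sum of gaps between
consecutive points of $X_\Lambda$. A gap of length $\Delta$ lies in $3J$ only if
$r\ge\Delta/3$, and then for at most three intervals of length $r$. Counting
both sides, it contributes at most $\sum_{r\ge\Delta/3}6\Delta/r\le36$, where
$r$ ranges over powers of two. There are at most $2L$ gaps. \qed
\end{proof}

For $v\in\partial Q$, let $\err(v,Q)$ be the road distance from $v$ to the
nearest port of $Q$. Let $\err(H)$ be the sum of $\err(v,Q)$ over all occupied
non-root cells $Q$ and all $v\in\partial Q$.

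\begin{lemma}\label{lem:ports}
The route graph of Lemma~\ref{lem:thin} satisfies
\[
\E[\err(H)]=O\Big(\tau k_0L\Big(\eta h+\frac{\log(\kappa/\eta)}{\kappa}\Big)\Big).
\]
\end{lemma}
\begin{proof}
Let $v\in\partial Q$ and $\ell=\ell(Q)$. If $\ell\le\kappa$, the blocks are
pixels and $\err(v,Q)=0$. Otherwise let $B$ be the block containing $v$, of side
$r=\ell/\kappa$. Every gateway of $B$ is within road distance $\tau\eta r$ of a
port in $B$. In particular $B$ contains a port, so $\err(v,Q)\le\tau r$. By
Lemma~\ref{lem:thin}(b), one of the following cases applies.
\begin{itemize}
\item $v\in\{p_0,p_*\}$. These terms sum to at most
$2\sum_\ell\tau\ell/\kappa=O(\tau L/\kappa)$, by \eqref{eq:T}.

\item $v=g(Q)$. Then $v=g(B)$, so $\err(v,Q)\le\tau\eta\ell$. By
\eqref{eq:cells}, these terms sum to $O(\tau\eta hL)$.

\item The edge $e$ of Lemma~\ref{lem:thin}(b) has $\|e\|>\eta r$, that is,
$\ell<\kappa\|e\|/\eta$. We charge $\tau r$ to the pair $(e,Q)$, which is
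charged at most $k_0$ times. By \eqref{eq:leave}, the expected charge to $e$ is
at most
\[
k_0\sum_{\ell<\kappa\|e\|/\eta}\frac{\tau\ell}{\kappa}
\min\Big\{2,\frac{4\|e\|}{\ell}\Big\}
=O\Big(\frac{\tau k_0\|e\|\log(\kappa/\eta)}{\kappa}\Big).
\]

\item That edge has $\|e\|\le\eta r$. Since $e$ leaves $Q$, it crosses a line
$\Lambda$ that contains a side of $Q$. Let $u$ be the outward direction of this
side. The pixel $v$ has depth at most $2\|e\|\le2\eta r\le r$, so $B$ borders
$\Lambda$ along a dyadic interval $J$ of length $r$. By
Observation~\ref{obs:gate}(b), $g_u(B)$ has depth at most $3\eta r$. Both $v$
and $g_u(B)$ are therefore in the strip of $\Lambda$ and $J$ on the side of $Q$.
If $w$ is its spread, then
\[
\err(v,Q)\le2\tau(w+3\eta r)+\tau\eta r=2\tau w+7\tau\eta r .
\]
By \eqref{eq:cells}, the terms $7\tau\eta r$ sum to $O(\tau k_0\eta hL)$. A
strip is used only if its line is a $\kappa|J|$-line. It then determines $Q$, so
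it is used at most $k_0$ times. The component of $\sigma$ along $\Lambda$ fixes
the strips of $\Lambda$ and their spreads, and conditioned on it each strip is
used with probability at most $1/(\kappa|J|)$. By Lemma~\ref{lem:strips}, the
terms $2\tau w$ have expected sum $O(\tau k_0L/\kappa)$.
\end{itemize}
Adding the four bounds proves the lemma. \qed
\end{proof}

\subsection{From a Route Graph to a Plan}

\begin{lemma}\label{lem:plan}
If a route graph $H$ has $|\partial Q|\le k_0$ for all $Q$, then some plan has
price at most $\delta(H)+10k_0\,\err(H)$.
\end{lemma}
\begin{proof}
Create a \emph{node} $(Q,v)$ for each cell $Q$ and each $v\in\partial Q$. Take
an Euler trail of $H$ from $p_0$ to $p_*$, and replace each step from $p$ to $q$
as follows. Climb through the nodes $(Q,p)$ of the cells that contain $p$ but
not $q$, and then descend through the nodes $(Q,q)$ of the cells that contain
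$q$ but not $p$. Begin with a descent from $(\mathrm{root},p_0)$, and end with a
climb to $(\mathrm{root},p_*)$. Give an edge between $(Q,v)$ and $(Q',v')$ the
length $\delta(v,v')$. The resulting walk has length $\delta(H)$, and each of
its edges joins nodes of a parent and a child, or of two siblings.

Reduce the multigraph of this walk, and take a new Euler trail with the same
ends. A node has at most one neighbor in its parent, one in its children, and
$3k_0$ in its siblings. Its degree is thus at most $6k_0+4\le10k_0$. Move every
non-root node $(Q,v)$ to the port of $Q$ nearest to $v$. The trail now has
length at most $\delta(H)+10k_0\,\err(H)$.

For an occupied non-root cell $Q$, consider the maximal segments of the trail
that use only nodes of $Q$ and its subcells. There is at least one, since the
trail visits the node of every occupied pixel. Among these nodes, only those of
$Q$ itself have neighbors outside. So every segment begins and ends at a node of
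$Q$, and there are at most $k_0\cdot10k_0/2=K$ segments. Their first and last
ports form the interface of $Q$. For the root, the whole trail is the only
segment. It starts at $d_0$, and ends at a location whose distance to $d_{n+1}$
is $0$.

The order of the children's segments inside the segments of $Q$ defines a wiring
of $Q$. By the triangle inequality, its price is at most the length of the edges
that lie in a segment of $Q$ and in no segment of a child. Every edge of the
trail is counted for exactly one cell. \qed
\end{proof}

\begin{theorem}\label{thm:ratio}
On instances in the plane with detour factor $\tau$, for one-way rides and for
round trips, every $S\subseteq U$ satisfies
$\opt(S)\le c(S)\le(1+\eps)\,\opt(S)$.
\end{theorem}
\begin{proof}
The lower bound holds because the rule outputs an order of $S$. For the upper
bound we may assume $S\neq\emptyset$ and $d_m\ne d_0$. We first account for the
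rounding of the tables. Consider any plan, with interfaces $I_Q$ and wiring
prices $y_Q$. For each occupied cell $Q$ that is not a pixel,
\[
y_Q\ \ge\ \mu_Q+\theta_Q(I_Q)-\sum_{Q'}\theta_{Q'}(I_{Q'}),
\]
where $Q'$ ranges over the occupied children. For the plan chosen by the rule,
the two sides differ by at most $\eta\ell(Q)$. The sum of the right-hand sides
telescopes to $\sum_Q\mu_Q$, since the tables of the root and of the pixels are
zero. By \eqref{eq:cells}, the chosen plan is within $O(\eta hL)$ of the
cheapest plan.

Combining this with \eqref{eq:order}, \eqref{eq:T} and Lemmas~\ref{lem:thin},
\ref{lem:ports} and~\ref{lem:plan}, we get, in the scaled units,
\[
c(S)\le\opt(S)+6\tau n+L\cdot O\Big(\frac{\tau}{k}+\tau k_0^2\eta h
+\frac{\tau k_0^2\log(\kappa/\eta)}{\kappa}\Big).
\]
By \eqref{eq:scale}, $6\tau n\le\eps\,\opt(S)/8$. Since $\tau k_0^2=\eps\gamma$,
the choice of $k$, $\eta$ and $\kappa$ makes the last term at most
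$\eps L/4\le\eps\,\opt(S)/2$. \qed
\end{proof}

The operator can drive the shortest of the routes that the seeds produce for
$U$. The payments $\phi_i(c)$ sum to $c(U)$, so they cover this ride, and their
total is at most $(1+\eps)\,\opt(U)$. The two theorems also have a consequence
for optimal routes.

\begin{corollary}\label{cor:stoch}
On instances in the plane with detour factor $\tau$, if the passengers show up
independently with given rational probabilities, then $\E[\opt(S)]$ can be
approximated within a factor $1+\eps$ deterministically in time
$f(\eps,\tau)N^{O(1)}$.
\end{corollary}
\begin{proof}
Compute $F_c(x)$ by Lemma~\ref{lem:expect}, and apply Theorem~\ref{thm:ratio} to
each $S$. \qed
\end{proof}

\section{Non-negative Payments}

An additional passenger changes the ports and may shorten the route chosen by
our rule. Theorem~\ref{thm:exact} therefore does not exclude negative payments.
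We can exclude them, at a higher running time, by using ports that do not depend
on the subset.

\begin{theorem}\label{thm:mono}
Fix $\eps$ and $\tau$. Consider instances in the plane with detour factor $\tau$
whose coordinates and distances are integers of absolute value at most $M$,
where $M\ge4$. There is a rule with $O(M^2)$ seeds that assigns to every $S$ a
walk from $d_0$ to $d_{n+1}$ through its destinations, possibly passing other
locations, whose average length $c^+(S)$ has the following properties.
\begin{enumerate}
\item[(a)] It is monotone, and hence $\phi_i(c^+)\ge0$ for every $i$.
\item[(b)] $\opt(S)\le c^+(S)\le(1+\eps)\,\opt(S)$ for every $S$.
\item[(c)] The walks and $\phi(c^+)$ can be computed exactly and
deterministically in time $n^{O(1)}2^{(\log M)^{a}}$, where $a$ depends only on
$\eps$ and $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
We change the construction of Section~\ref{sec:rule} as follows. Let $W=2^h$ be
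the least power of two with $W\ge16M$. We translate as before, but do not scale
or discard passengers. All locations in a pixel now coincide. The ports of $Q$
are the landmarks of all its grains that contain a location. The root is the
smallest cell $R(S)$ that contains $d_0$ and the destinations of $S$, and plans
involve only $R(S)$ and its subcells. If $R(S)$ is a pixel, the vehicle stays at
the origin. Otherwise it drives the walk of a cheapest plan, which visits every
destination of $S$.

(a) Fix a seed, subsets $S\subseteq S'$ with $R(S)$ not a pixel, and a plan for
$S'$. Delete the pairs of the cells that are not occupied for $S$. Concatenate
the sequences of $R(S)$ in the order in which the walk traverses them, and
assign the result to the pair $(d_0,d_{n+1})$. As the ports do not depend on the
subset, this is a plan for $S$. Its walk is a subsequence of the old walk with
the same ends, so it is not longer.

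(b) Now $L\le\delta(T)=\opt(S)$. The proofs of Lemmas~\ref{lem:thin}
and~\ref{lem:plan} use neither the lower bound on $L$ nor the choice of the
ports of non-pixel cells, and Lemma~\ref{lem:plan} applies with any root that
contains $P$. Here $\err(v,Q)\le\tau\eta\ell(Q)$ always holds. Every occupied
proper subcell of $R(S)$ is left by an edge of $T$. By \eqref{eq:leave}, the
expected sum of the sides of these cells is at most $4hL$. Hence
\[
c^+(S)\le\opt(S)+O(\tau L/k+\tau k_0^2\eta hL)\le(1+\eps)\,\opt(S).
\]

(c) Let the summary of a cell record whether it is occupied and, for each
interface, the exact least total price of consistent wirings of the cell and its
subcells. It is determined by the summaries of the children. There are at most
$K\eta^{-4K}$ interfaces, and each entry is an integer between $0$ and
$10K\tau W^2$. The logarithm of the number of summaries is thus polynomial in
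$\log M$. These tables give a cheapest plan for any $S$. For a random $S$, we
compute the distribution of the summary of each cell bottom-up, using the
independence of its children as in Lemma~\ref{lem:expect}. For a non-pixel cell
$R$ containing $d_0$, we have $R(S)=R$ exactly when no passenger outside $R$ is
present and at least two children of $R$ are occupied. The cost is then a
function of the summaries of these children. Summing over $R$ and averaging over
the seeds gives $F_{c^+}(x)$, and \eqref{eq:owen} gives the Shapley value. \qed
\end{proof}

\section{Conclusions}

On road networks of bounded detour in the plane, an operator does not need a
fixed drop-off order in order to charge exact Shapley payments. For every
$\eps>0$, one randomized routing rule serves every coalition within a factor
$1+\eps$ of its optimum in expectation, and its Shapley value can be computed in
deterministic polynomial time. This gives a positive answer to the question
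of~\cite{lha} for a suitably designed approximation scheme. The factor
$f(\eps,\tau)$ is very large, so the result concerns computational complexity
and is not yet a practical method.

Several questions remain. The first is whether monotonicity and polynomial time
can be achieved together. The second is whether the average over seeds can be
replaced by a single deterministic rule that is near-optimal for all coalitions.
The third is whether general metrics admit a deterministic routing rule with
some constant approximation ratio whose Shapley value can be computed exactly in
polynomial time.

\end{document}
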